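\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\va}{\bm{a}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\vdelta}{\bm{\delta}}
\newcommand{\vbeta}{\bm{\beta}}
\newcommand{\hvbeta}{\hat{\bm{\beta}}}
\newcommand{\vDelta}{\bm{\Delta}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mPi}{\bm{\Pi}}
\newcommand{\gD}{\mathcal{D}}
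\newcommand{\gF}{\mathcal{F}}
\newcommand{\hF}{\hat{\mathcal{F}}}
\newcommand{\pgtk}{p_{>k}}

\title{Long-tail Features Can Be Recovered One at a Time:\\ A Short Proof that Memorization Helps Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that fits its rare training examples may be able to combine them at test time. Zhou, Ma and Ge proved this for minimum-norm linear regression with sparse long-tailed features, with and without label noise. We give a short, elementary proof of all four formal versions of their theorem, under the same assumptions and with slightly better bounds. For each feature to be recovered, we write down a small weighting of the training samples that cancels every other feature. One inequality for sums of symmetric vectors, proved here in a paragraph, controls these weights for common and long-tail features alike. The proof needs no matrix concentration, no eigenvalue estimate and no truncation.
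\end{abstract}

\section{Introduction}

Large models can fit arbitrary training labels and yet predict well on real data \citep{zhang2017}. One explanation is that fitting noise can be harmless \citep{bartlett2020}. Another is that it can be necessary: when much of the population consists of rare cases, a learner has to retain examples that it has seen only once \citep{feldman2020}.

\citet{zhou2026} identified a further benefit. Two rare features that were memorized from different samples can be used together on a test example, although no training sample contains both. They proved this in a linear model whose features occur independently with decaying frequencies. In this paper we show that their result has a much simpler proof.

\subsection{Our results}

Feature $j$ is present in a sample with probability $p_j$ and carries a random sign. Labels are linear in the features, with Gaussian noise of variance $\sigma^2$, and the learner returns the least squares solution of minimum norm.

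\begin{theorem}[Informal; after \citealp{zhou2026}]\label{thm:informal}
If the frequencies $p_j$ decay fast enough, the minimum-norm solution has small test loss. Choose, without looking at the labels, $t$ long-tail features that were each seen once, and force all of them into every test example. The loss then grows by only $O(\sigma^2t)$.
\end{theorem}

\citet{zhou2026} make this precise in their Theorems 2--5. Our Theorems~\ref{thm:test}--\ref{thm:oodnoisy} imply the theorems with the same numbers. All comparisons are with their second arXiv version, which has the stronger noisy bounds.

Their proof, the only one we know, treats the common features as a block. It truncates the normalized samples and bounds the smallest eigenvalue of their Gram matrix by the matrix Bernstein inequality. With noise, it also eliminates the tail coordinates from the normal equations, bounds the resulting cross terms by another truncated Bernstein argument, and applies a tail bound for Gaussian quadratic forms.

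We avoid these steps by working with one coordinate at a time. Every test distribution in the theorem has diagonal covariance, so only coordinate errors matter. To bound the error in coordinate $j$, it is enough to express the basis vector $\ve_j$ as a combination of training samples with small coefficients. We give these coefficients explicitly, and the same ones serve at every noise level.

\subsection{Related Works}

\paragraph{Memorization and long-tail data}
The value of memorizing rare examples was established by \citet{feldman2020} and measured by \citet{feldmanzhang2020}. The closest work to ours is \citet{zhou2026}. Besides the model and the statements, we take from it the division of samples by their long-tail features, the plan of recovering common features first, Claim~\ref{claim:power}, and item 2 of Lemma~\ref{lem:structure}. Our contribution is the way recovery is proved.

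\paragraph{Coordinates of least squares}
Lemma~\ref{lem:recovery} is the classical Gauss--Markov argument. Isolating a coefficient through the residual of its column goes back at least to \citet{frisch1933}; see \citet{shen2023} for versions of both ideas for interpolators. Controlling an inverse matrix through distances from random vectors to subspaces is standard in random matrix theory \citep{taovu2010}. \citet{yanbien2018} show that least squares cannot consistently estimate the coefficient of a feature seen a bounded number of times.

\paragraph{Symmetry and concentration}
Lemma~\ref{lem:sum} is a special case of \citet[Theorem 3.4]{pinelis1994}, and the use of the hyperbolic cosine comes from that paper and \citet{pinelis1985}. Symmetry makes this case easy enough to prove in full. Our noiseless bound averages over signs to remove cross terms from the bias, a device used by \citet{tsigler2020} for a lower bound.

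\section{Preliminaries}

We recall the setting of \citet{zhou2026}.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and $\norm{\cdot}$ for the Euclidean norm. The standard bases of $\R^d$ and $\R^n$ are $(\ve_j)$ and $(\vdelta_i)$. The symbols $O$, $\Theta$ and $\lesssim$ hide factors that depend only on the constants named below.

\paragraph{Target Model}
The target is $\vx\mapsto\langle\vbeta^*,\vx\rangle$, where $\max_j|\beta_j^*|\le B$ for a constant $B$.

\paragraph{Data}
Fix $1\ge p_1\ge\dots\ge p_d>0$. Under $\gD$, the coordinates of $\vx\in\R^d$ are independent, and $x_j$ takes the values $1,-1,0$ with probabilities $p_j/2,\,p_j/2,\,1-p_j$. The rows $\vx_1,\dots,\vx_n$ of $\mX=(X_{ij})$ are independent draws from $\gD$. The labels are $\vy=\mX\vbeta^*+\vxi$, with $\vxi\sim\mathcal N(0,\sigma^2\bm I)$ independent of $\mX$.

Given a threshold $k<d$, features $j\le k$ are \emph{common} and features $j>k$ are \emph{long-tail}. Put $\pgtk=\sum_{j>k}p_j$. Let $S_0$ be the set of samples with no long-tail feature. For $j>k$, let $S_{1,j}$ be the set of samples whose only long-tail feature is $j$, and put $m_j=|S_{1,j}|$. Let $\gF$ be the set of features that occur in the training data, and define
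\[
\hF=[k]\cup\{j>k: m_j\ge1\}.
\]

\paragraph{Choice of parameters}
Throughout, $c_0,c_p>0$ are arbitrary constants, $d$ is sufficiently large in terms of them, and
\begin{equation}\label{eq:assume}
np_k\ge c_0\ln^2d,\qquad n/k\ge c_0\ln^2d,\qquad \pgtk\le1-c_p .
\end{equation}
\citet{zhou2026} also work with large $d$. Their theorems assume $np_k=\Theta(\ln^2d)$ and the third condition. The second follows from their standing assumption that $n/k$ exceeds a sufficiently large polylogarithm of $d$.

By the \emph{power law with exponent $\alpha>1$} we mean their main example: $\alpha$ is constant, $p_j=\min\{1,sj^{-\alpha}/Z_\alpha\}$ with $Z_\alpha=\sum_{j\le d}j^{-\alpha}$, $np_k=\Theta(\ln^2d)$, and $s+\ln d=n^{o(1)}$.

\begin{claim}\label{claim:power}
Under the power law, \eqref{eq:assume} holds and
\[
\pgtk\lesssim\rho:=s\Bigl(\frac{\ln^2d}{ns}\Bigr)^{1-1/\alpha}=o(1).
\]
If $\alpha>2$, then also $n\pgtk^2=o(1)$.
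\end{claim}

\paragraph{Algorithm and loss}
The estimator is $\hvbeta=(\mX^\top\mX)^\dagger\mX^\top\vy$, the minimizer of $\norm{\mX\vbeta-\vy}^2$ of least norm. Its error is $\vDelta=\hvbeta-\vbeta^*$. By minimality, $\hat\beta_j=0$ for $j\notin\gF$.

\paragraph{Performance Measurements}
For $A\subseteq[d]$, obtain $\gD_A$ from $\gD$ by raising $p_j$ to $1$ for all $j\in A$. The out-of-distribution (OOD) loss is $R(A)=\E_{\vx\sim\gD_A}\langle\vDelta,\vx\rangle^2$, and the test loss is $R=R(\varnothing)$. The coordinates of $\vx$ are independent and centered, so
\begin{equation}\label{eq:loss}
R=\sum_jp_j\Delta_j^2,\qquad R(A)=R+\sum_{j\in A}(1-p_j)\Delta_j^2 .
\end{equation}

\section{Memorized features compose out of distribution}

We state the noiseless results first and the noisy results second, comparing each with its counterpart in \citet{zhou2026}. Probabilities are over $\mX$ and $\vxi$.

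\subsection{Noiseless case}

Without noise, the loss is controlled by the total frequency of the tail.

\begin{theorem}[Test loss]\label{thm:test}
Assume \eqref{eq:assume} and $\sigma=0$. With probability at least $0.99$, we have $R\lesssim\pgtk$. For the power law with $\alpha>1$, this gives $R\lesssim\rho$.
\end{theorem}

Nearly all observed features can then be combined at no cost.

\begin{theorem}[OOD performance]\label{thm:ood}
Assume \eqref{eq:assume} and $\sigma=0$. With probability at least $0.99$, we have $\hF\subseteq\gF$, $|\hF|\ge(1-O(\pgtk))|\gF|$, and
\[
R(A)=R\lesssim\pgtk\qquad\text{for every }A\subseteq\hF .
\]
For the power law with $\alpha>1$, this gives $|\hF|\ge(1-O(\rho))|\gF|$ and $R(A)\lesssim\rho$.
\end{theorem}

The original loss bound is $O(\pgtk+np_k\pgtk^2)$. The original bound on the excluded fraction of $\gF$ is larger than ours by a factor $\ln^2d$.

\subsection{Noisy case}

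As in the original theorems, we now require $n\pgtk^2$ to be below a small constant. Let $U=\sum_{j>k,\,j\notin\gF}p_j(\beta_j^*)^2$ be the loss from unseen long-tail features.

\begin{theorem}[Test loss]\label{thm:testnoisy}
Assume \eqref{eq:assume} and $n\pgtk^2\le0.01$, and let $\sigma\ge0$. With probability at least $0.99$, each $m_j$ counts all the samples that contain feature $j$, and
\[
R\lesssim U+\sigma^2\Bigl(\frac kn+\sum_{j\in\gF\setminus[k]}\frac{p_j}{m_j}\Bigr).
\]
For the power law with $\alpha>2$, the assumptions hold and $U\lesssim\rho$.
\end{theorem}

The cost of forcing a feature into the test example is inversely proportional to the number of times it was seen.

\begin{theorem}[OOD performance]\label{thm:oodnoisy}
In the setting of Theorem~\ref{thm:testnoisy}, with probability at least $0.99$, its conclusions hold, the features occurring in $S_0$ are exactly $[k]$, and every $A\subseteq\gF\setminus[k]$ satisfies
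\[
R(A)\le R+8\sigma^2\sum_{j\in A}\frac{\ln d}{m_j}.
\]
For a single set $A\subseteq\gF\setminus[k]$ chosen as a function of $\mX$, the factor $\ln d$ can be replaced by a constant.
\end{theorem}

The original Theorem 4 has $p_j\ln d/m_j$ in place of $p_j/m_j$. The original Theorem 5 follows by substituting our bound on $R$ and absorbing $p_j/m_j$ into $\ln d/m_j$ for $j\in A$. The last assertion, with $|A|=t$ and $m_j=1$ on $A$, gives Theorem~\ref{thm:informal}.

\section{Proof idea}

Call $\vw\in\R^n$ a \emph{witness} for feature $j$ if
\[
\mX^\top\vw=\sum_iw_i\vx_i=\ve_j .
\]
A witness combines the training samples into one example that contains only feature $j$. The same combination of the labels is an unbiased estimate of $\beta_j^*$, and least squares does at least as well.

\begin{lemma}[Recovery of $\beta^*$]\label{lem:recovery}
Fix $\mX$. If $\vw$ is a witness for $j$, then $\Delta_j$ is a centered Gaussian with variance at most $\sigma^2\norm{\vw}^2$. In particular, $\Delta_j=0$ when $\sigma=0$.
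\end{lemma}

The main step is to find witnesses of small norm.

\begin{lemma}[Short witnesses]\label{lem:witness}
Assume \eqref{eq:assume}. With probability at least $1-1/d$ over $\mX$:
\begin{enumerate}
\item every $j\le k$ has a witness $\vw_j$ supported on $S_0$ with $\norm{\vw_j}^2\le4/(c_pnp_j)$;
\item every $j>k$ with $m_j\ge1$ has a witness $\vw_j$ with $\norm{\vw_j}^2\le2/m_j$.
\end{enumerate}
\end{lemma}

For a common feature, we restrict its column to $S_0$ and project away the other common columns. They span fewer than $k\ll n$ dimensions, so most of the column survives. For a long-tail feature, we take the signed average of the samples in $S_{1,j}$ and cancel their common features with the witnesses already built.

In both cases the vector we subtract is a sum of independent symmetric terms, each involving a single random entry of $\mX$. These entries are bounded by $1$, so nothing has to be truncated, and the same inequality (Lemma~\ref{lem:sum}) bounds both sums.

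It remains to check that $\hF$ contains most or all of the observed features.

\begin{lemma}[Structure of $\mX$]\label{lem:structure}
\leavevmode
\begin{enumerate}
\item $\E\bigl[|\gF\setminus\hF|/|\gF|\bigr]\le\pgtk$, where $0/0$ is read as $0$.
\item The probability that some sample has two or more long-tail features is at most $n\pgtk^2/2$.
\end{enumerate}
\end{lemma}

The theorems follow by inserting these facts into \eqref{eq:loss}. The complete proofs are in Appendices~\ref{app:proofs} and~\ref{app:technical}.

\section{Conclusions}

One construction of witnesses gives all four guarantees of \citet{zhou2026}. It also shows where the stronger decay assumption of the noisy case enters. Lemmas~\ref{lem:recovery} and~\ref{lem:witness} recover every feature in $\hF$ without it; the assumption serves only to rule out samples with several long-tail features. We do not bound the noisy error of features seen only in such samples. Doing so would be the remaining step toward a noisy test loss bound for power laws with $1<\alpha\le2$.

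\appendix

\section{Proofs for the noiseless and noisy results}\label{app:proofs}

Besides Markov's inequality, we quote two scalar tail bounds. A binomial variable $Z$ satisfies Chernoff's bound $\P(Z<\E Z/2)\le e^{-\E Z/8}$. A centered Gaussian $G$ of variance at most $v$ satisfies $\P(G^2>2vx)\le2e^{-x}$ for $x>0$. We may assume $d\ge1000$.

\subsection{Proof of main results}

A feature with a witness must occur in a sample in the support of that witness. So on the event of Lemma~\ref{lem:witness}, every common feature occurs in $S_0$, and $\hF\subseteq\gF$. The power law statements follow from the general ones by Claim~\ref{claim:power} and $U\le B^2\pgtk$.

\begin{proof}[Proof of Theorems~\ref{thm:test} and~\ref{thm:ood}]
By Lemmas~\ref{lem:recovery} and~\ref{lem:witness}, with probability at least $1-1/d$ we have $\Delta_j=0$ for all $j\in\hF$. Then \eqref{eq:loss} gives $R(A)=R=\sum_{j>k}p_j\Delta_j^2$ for every $A\subseteq\hF$.

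We bound the unconditional mean of this last sum. Since $\sigma=0$, we have $\vDelta=-\mQ\vbeta^*$, where $\mQ$ is the orthogonal projection onto $\ker\mX$. For a diagonal sign matrix $\mD$, the matrix $\mX\mD$ has the same law as $\mX$, so $\mD\mQ\mD$ has the same law as $\mQ$. For $\ell\ne\ell'$, flipping only sign $\ell$ negates $Q_{j\ell}Q_{j\ell'}$, so this product has mean zero. Hence
\[
\E\Delta_j^2=\sum_\ell(\beta_\ell^*)^2\,\E Q_{j\ell}^2\le B^2\,\E\norm{\mQ\ve_j}^2\le B^2 .
\]
By Markov's inequality and item 1 of Lemma~\ref{lem:structure}, each of the bounds
\[
\sum_{j>k}p_j\Delta_j^2\le1000B^2\pgtk,\qquad|\gF\setminus\hF|\le1000\,\pgtk|\gF|
\]
fails with probability at most $0.001$. The total failure probability is at most $0.003$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:testnoisy} and~\ref{thm:oodnoisy}]
Fix $\mX$ for which Lemma~\ref{lem:witness} holds and no sample has two long-tail features. By item 2 of Lemma~\ref{lem:structure}, this excludes probability at most $1/d+0.005$. Now $m_j$ counts all samples containing $j$, and $\gF=\hF$. Unseen features contribute exactly $U$ to $R$, so $R-U\ge0$. Lemmas~\ref{lem:recovery} and~\ref{lem:witness} give
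\[
\E_{\vxi}[R-U]=\sum_{j\in\gF}p_j\,\E_{\vxi}\Delta_j^2\le\sigma^2\Bigl(\frac{4k}{c_pn}+\sum_{j\in\gF\setminus[k]}\frac{2p_j}{m_j}\Bigr).
\]
Markov's inequality, with failure probability $0.001$, proves Theorem~\ref{thm:testnoisy}.

By \eqref{eq:loss}, $R(A)\le R+\sum_{j\in A}\Delta_j^2$. For $j\in\gF\setminus[k]$, the error $\Delta_j$ is a centered Gaussian of variance at most $2\sigma^2/m_j$. So $\Delta_j^2\le8\sigma^2\ln d/m_j$ for all such $j$, except with probability $d\cdot2d^{-2}$. This proves the bound for all $A$ at once. For a single $A$ determined by $\mX$, Markov's inequality gives $\sum_{j\in A}\Delta_j^2\le2000\sigma^2\sum_{j\in A}1/m_j$, except with probability $0.001$. The failure probabilities add up to at most $3/d+0.007\le0.01$.
\end{proof}

\subsection{Detailed proofs}

\begin{proof}[Proof of Lemma~\ref{lem:recovery}]
Let $\mPi$ be the orthogonal projection onto the column space of $\mX$. Then $\mX\hvbeta=\mPi\vy$, so $\mX\vDelta=\mPi\vxi$. Therefore $\Delta_j=\vw^\top\mX\vDelta=\langle\mPi\vw,\vxi\rangle$, and $\norm{\mPi\vw}\le\norm{\vw}$.
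\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
Put $\mu_j=c_pnp_j/4$ and $\tau=\frac12\sqrt{c_p\min\{np_k,\,n/k\}}$. By \eqref{eq:assume}, $\tau\ge\frac12\sqrt{c_0c_p}\,\ln d\ge1$. The definitions give
\begin{equation}\label{eq:scale}
\max\{1,\,kp_j\}\le\mu_j/\tau^2\qquad(j\le k).
\end{equation}

\medskip\noindent\textbf{Item 1.}
For $j\le k$, let $\va_j=\sum_{i\in S_0}X_{ij}\vdelta_i$. Let $\mP_j$ be the orthogonal projection onto the span of $\{\va_\ell:\ell\le k,\ \ell\ne j\}$, and put $\vr_j=\va_j-\mP_j\va_j$.

A sample lies in $S_0$ with probability at least $1-\pgtk\ge c_p$, independently of its common features. Thus $\norm{\va_j}^2$ is binomial with mean at least $4\mu_j$. By Chernoff's bound, $\norm{\va_j}^2\ge2\mu_j$, except with probability $e^{-\mu_j/2}\le e^{-\tau^2/2}$.

To bound the projection, condition on all columns other than column $j$. This fixes $S_0$ and $\mP_j$. The terms of
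\[
\mP_j\va_j=\sum_{i\in S_0}X_{ij}\,\mP_j\vdelta_i
\]
are then independent and symmetric, with norm at most $1$. Their expected squared norms add up to at most $p_j\operatorname{tr}\mP_j\le kp_j$. By \eqref{eq:scale}, Lemma~\ref{lem:sum} applies with $b^2=\mu_j/\tau^2$. It gives $\norm{\mP_j\va_j}^2\le\mu_j$, except with probability $2(e/\tau)^\tau$.

When both bounds hold, $\norm{\vr_j}^2\ge\mu_j$ by Pythagoras. The vector $\vr_j$ is supported on $S_0$, so it is orthogonal to every long-tail column of $\mX$. Its inner product with column $\ell\le k$ is $\langle\vr_j,\va_\ell\rangle$, which is $\norm{\vr_j}^2$ for $\ell=j$ and $0$ otherwise. Hence $\vw_j=\vr_j/\norm{\vr_j}^2$ is a witness, and $\norm{\vw_j}^2\le1/\mu_j$.

\medskip\noindent\textbf{Item 2.}
Condition on the long-tail columns, and then on the rows in $S_0$. This determines whether the construction in item 1 succeeded for all $j\le k$; suppose it did. It also fixes $\vw_1,\dots,\vw_k$ and the sets $S_{1,j}$. The entries $X_{i\ell}$ with $i\notin S_0$ and $\ell\le k$ are still independent, with their original laws.

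For $j>k$ with $m_j\ge1$, define
\[
\va_j=\sum_{i\in S_{1,j}}X_{ij}\vdelta_i,\qquad
\vu_j=\sum_{i\in S_{1,j}}\sum_{\ell\le k}X_{ij}X_{i\ell}\,\vw_\ell,\qquad
\vw_j=\frac{\va_j-\vu_j}{m_j}.
\]
For $i\in S_{1,j}$ we have $X_{ij}\vx_i=\ve_j+\sum_{\ell\le k}X_{ij}X_{i\ell}\ve_\ell$. Summing over $i$ gives $\mX^\top\va_j=m_j\ve_j+\mX^\top\vu_j$, so $\vw_j$ is a witness.

The $m_jk$ terms of $\vu_j$ are independent and symmetric. By \eqref{eq:scale}, each has squared norm at most $1/\mu_\ell\le1/\tau^2$, and their expected squared norms add up to at most $m_j\sum_{\ell\le k}p_\ell/\mu_\ell\le m_j/\tau^2$. Lemma~\ref{lem:sum} with $b^2=m_j/\tau^2$ gives $\norm{\vu_j}^2\le m_j$, except with probability $2(e/\tau)^\tau$. Since $\va_j$ and $\vu_j$ have disjoint supports,
\[
\norm{\vw_j}^2=\frac{m_j+\norm{\vu_j}^2}{m_j^2}\le\frac2{m_j}.
\]

Over both items and all features, the failure probability is at most $d\bigl(e^{-\tau^2/2}+2(e/\tau)^\tau\bigr)$. Since $\tau\gtrsim\ln d$, both terms in the parentheses decay faster than any power of $d$. So this is at most $1/d$ for large $d$.
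\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
For item 1, condition on $\gF$. This specifies only which columns are nonzero, so the columns stay independent and the entries within each column stay exchangeable. Put $\theta=\sum_{\ell>k}\P(X_{1\ell}\ne0\mid\gF)$, so that $\E\theta=\pgtk$. If a long-tail feature $j\in\gF$ is not in $\hF$, then the first sample containing $j$ has another long-tail feature. The index of that sample depends only on column $j$, so this has conditional probability at most $\theta$. Thus $\E[\,|\gF\setminus\hF|\mid\gF\,]\le\theta|\gF|$. Divide by $|\gF|$ and take expectations.

For item 2, a union bound over samples and pairs of features gives $n\sum_{k<\ell<\ell'}p_\ell p_{\ell'}\le n\pgtk^2/2$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:power}]
Since $p_k=\Theta(\ln^2d/n)<1$, we have $p_j=p_k(k/j)^\alpha$ for $j\ge k$. Comparison with an integral gives $\pgtk\le kp_k/(\alpha-1)$. As $Z_\alpha\ge1$,
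\[
kp_k=(s/Z_\alpha)^{1/\alpha}\,p_k^{1-1/\alpha}\lesssim\rho\le n^{-1+1/\alpha+o(1)}.
\]
Hence $\pgtk\lesssim\rho=o(1)$ and $n/k=np_k/(kp_k)\gtrsim\ln^2d$. Also $n\pgtk^2\le n^{-1+2/\alpha+o(1)}$, which tends to $0$ for $\alpha>2$.
\end{proof}

\section{Technical lemma}\label{app:technical}

A random vector $\vz$ is \emph{symmetric} if $-\vz$ has the same law. The following inequality is a special case of \citet[Theorem 3.4]{pinelis1994}; we prove it directly.

\begin{lemma}\label{lem:sum}
Let $\vz_1,\dots,\vz_N$ be independent symmetric random vectors in $\R^n$, and let $b>0$. Suppose that $\norm{\vz_i}\le b$ for all $i$ and $\sum_i\E\norm{\vz_i}^2\le b^2$. Then for every $\tau\ge1$,
\[
\P\Bigl(\Bigl\|\sum_i\vz_i\Bigr\|\ge\tau b\Bigr)\le2(e/\tau)^\tau .
\]
\end{lemma}

\begin{proof}
Rescale so that $b=1$, and put $\lambda=\ln\tau$. The function $x\mapsto\cosh\sqrt x=\sum_{r\ge0}x^r/(2r)!$ is convex on $[0,\infty)$. For any vectors $\vu$ and $\vz$, the two numbers $\norm{\vu\pm\vz}^2$ lie between the two numbers $(\norm{\vu}\pm\norm{\vz})^2$ and have the same sum. Convexity and the addition formula for $\cosh$ therefore give
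\[
\tfrac12\bigl(\cosh\norm{\vu+\vz}+\cosh\norm{\vu-\vz}\bigr)\le\cosh\norm{\vu}\,\cosh\norm{\vz}.
\]
Convexity also gives $\cosh(\lambda\norm{\vz_i})\le1+(\cosh\lambda-1)\norm{\vz_i}^2\le1+\tau\norm{\vz_i}^2$. By symmetry and independence, we can use the displayed inequality to remove one summand at a time:
\[
\E\cosh\Bigl(\lambda\Bigl\|\sum_i\vz_i\Bigr\|\Bigr)\le\prod_i\E\cosh(\lambda\norm{\vz_i})\le\prod_i\bigl(1+\tau\,\E\norm{\vz_i}^2\bigr)\le e^\tau .
\]
Since $\cosh(\lambda\tau)\ge\tau^\tau/2$, Markov's inequality finishes the proof.
\end{proof}

\end{document}
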